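# A Localization Dichotomy for Seeded PageRank from Most Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seeded PageRank vector is localized if a few of its entries approximate it in the 1-norm. Gleich, Kloster, and Nassar bounded the number of entries in terms of the degree sequence, and showed that a star with maximum degree $d$ requires order $d$ of them. We ask when order $d$ is enough, and answer this for every family of undirected graphs that is closed under taking subgraphs. Fix the PageRank parameter and an accuracy $\varepsilon$. If the family excludes short subdivisions of regular graphs of large degree, then $O(d)$ entries suffice for all but an $\varepsilon$ fraction of the seeds, whatever the degree sequence. Otherwise, for small $\varepsilon$, the family contains graphs with arbitrarily large $d$ in which every seed needs $d^{\Omega(\log(1/\varepsilon))}$ entries. This matches the trivial bound up to a constant in the exponent. The dividing line lies strictly between bounded expansion and nowhere denseness, and we characterize those two notions by localization as well.

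## 1 Introduction

Place a random surfer at a node $s$ of a graph, called the seed. At each step the surfer moves to a random neighbor with probability $\alpha\in(0,1)$, and otherwise stops. The distribution of the node where it stops is the seeded PageRank vector
$$\mathbf x_s=(1-\alpha)(I-\alpha P)^{-1}\mathbf e_s .$$
Here $G=(V,E)$ is a finite simple undirected graph with $n$ nodes and maximum degree $d$. Unless we say otherwise, $G$ has no isolated nodes and $P$ is the *standard walk*, with $P_{v,u}=1/\deg(u)$ for each edge $uv$.

For $0<\varepsilon<1$, let $N_s(\varepsilon)$ be the smallest number of nonzeros in a vector within 1-norm distance $\varepsilon$ of $\mathbf x_s$. Equivalently,
$$N_s(\varepsilon)=\min\{|S| : \mathbf x_s(V\setminus S)\le\varepsilon\}.$$
The surfer rarely takes more than $O(\log(1/\varepsilon))$ steps. For fixed $\alpha$, keeping a ball around the seed therefore gives the *trivial bound* $d^{O(\log(1/\varepsilon))}$.

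Gleich, Kloster, and Nassar (2015) proved that the exponent need not grow as $\varepsilon$ shrinks. Suppose the $k$th largest degree is at most $\max\{dk^{-p},\delta\}$, with $p<1$ and $\delta$ fixed. Then $O(d^{1/p})$ entries suffice for fixed $\alpha$ and $\varepsilon$. They also proved that complete-bipartite graphs, and stars in particular, need $\Omega(d)$ entries. Their experiments include graphs with nearly equal degree sequences and very different localization. This suggests a question about structure instead of degrees:

> *On which graphs is seeded PageRank no more spread out than it is on a star with the same maximum degree?*

We ask this for most seeds, because the root of a regular tree already exceeds every fixed power of $d$ when $\varepsilon$ is small. Informally, our answer is as follows. Fix $\alpha$ and a small $\varepsilon$, and take a subgraph-closed family with unbounded degrees. Over the graphs of this family, the worst-case number of entries needed for most seeds is either
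$$\Theta(d)\qquad\text{or}\qquad d^{\Theta(\log(1/\varepsilon))}.$$
The second case occurs exactly when the family contains regular graphs of arbitrarily large degree, with their edges replaced by paths of bounded length. In particular, if $O(d^{100})$ entries suffice for most seeds at every accuracy, then so do $O(d)$.

### 1.1 Summary of results

First, we identify the families on the good side of this dichotomy. We say that they have *bounded regular expansion* (Section 3). They include all planar and minor-free families and all families of bounded expansion. They also include some families with unbounded average degree (Proposition 3).

Second, we prove the upper bound one graph at a time (Theorem 5) and deduce the dichotomy (Theorem 6). The upper bound extends to directed and weighted walks, with $d$ replaced by $n$ times the largest entry of the ordinary PageRank vector. The main tool is an approximate converse to the data-processing inequality for Markov chains on these graphs (Lemma 9).

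Third, we show that a subgraph-closed family has bounded expansion exactly when, for most seeds, $d$ can be replaced by the largest degree among the seed's own large entries. It is nowhere dense exactly when $d\,n^{o(1)}$ entries suffice for most seeds (Corollary 8).

## 2 Related work

The closest work is that of Gleich et al. (2015) and its conference version (Nassar et al., 2015). Their bounds cover every seed but restrict the degree sequence. They become trivial once $d^{1/p}$ is of order $n$, as it is for power laws. Our $O(d)$ bound allows a small fraction of exceptional seeds and restricts the structure of the graph. It is sublinear whenever $d=o(n)$. Neither result implies the other.

Other notions of accuracy need no assumption on the graph. Andersen et al. (2006) obtain approximations of constant size in a degree-normalized infinity norm. Yang et al. (2026) show that the query complexity of PageRank is independent of $n$ in every $p$-norm with $p>1$, but linear in the worst case in the 1-norm. For certain random graphs, Vial and Subramanian (2018) bound a rank-like dimension of the set of all seeded vectors.

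For the standard walk on graphs that exclude a fixed minor, our $O(d)$ bound is essentially known. These graphs have edge separators of size $O(\sqrt{dn})$ (Diks et al., 1993; Joret et al., 2022). Applying the separators recursively removes $\eta n$ edges and leaves pieces of size $O(d/\eta^2)$, which trap most short walks. Related trapping arguments appear in Lee (2017) and Kumar et al. (2019). This approach fails in families that contain expanders, as many families of bounded expansion do.

Bounded expansion and nowhere denseness are the central notions of Nešetřil and Ossona de Mendez (2012). They also govern property testing by random-neighbor queries; see Mock and Rossmanith (2026) and the references there. Section 5.3 uses the standard fact that the least node of a short walk is weakly reachable from both ends, as in the neighborhood covers of Grohe et al. (2017). By Proposition 3, bounded weak coloring numbers cannot account for the whole dichotomy.

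Finally, we draw on the Erdős–Sauer problem about regular subgraphs (Pyber et al., 1995; Janzer and Sudakov, 2023; Chakraborti et al., 2024). Equalizing degrees by random sampling is a familiar step in that literature. The layered random graph in Appendix A.2 is modeled on the construction of Pyber et al. The recursion that schedules its layers is similar in spirit to the augmented trees of Alon et al. (2016).

## 3 Our class of graph families

An *$r$-short subdivision* of a simple graph $H$ is obtained by replacing the edges of $H$ with internally disjoint paths of at most $r$ edges each. The original nodes are called *branch nodes*. Thus $H$ is a 1-short subdivision of itself.

**Definition 1 (Bounded regular expansion).** Let $\operatorname{reg}_r(G)$ be the largest $k$ such that $G$ has a subgraph that is an $r$-short subdivision of a $k$-regular graph. A family $\mathcal C$ has *bounded regular expansion* if $\sup_{G\in\mathcal C}\operatorname{reg}_r(G)<\infty$ for every $r$.

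To compare this with the usual notions, consider for each $r$ the graphs $H$ that have an $r$-short subdivision inside a member of $\mathcal C$. The family has *bounded expansion* if, for each $r$, these graphs have bounded average degree. It is *nowhere dense* if, for each $r$, they omit some complete graph. Hence
$$\text{bounded expansion}\ \Longrightarrow\ \text{bounded regular expansion}\ \Longrightarrow\ \text{nowhere dense}.$$

Exact regularity is not essential in Definition 1, because of the following result.

**Theorem 2 (Chakraborti et al., 2024, Theorem 1.13).** *There is a constant $c_0>0$ with the following property. Let $\rho\ge1$. Every graph with average degree $\bar d$ and maximum degree at most $\rho\bar d$ has a $q$-regular subgraph for every positive integer $q\le c_0\rho^{-3}\bar d$.*

The dependence $\rho^{-3}$ is given in their proof. We need it only for the explicit constant in Theorem 5.

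**Both implications are strict.** The graphs whose girth exceeds their maximum degree form a standard nowhere dense family, and it contains regular graphs of every degree. So the second implication cannot be reversed. For the first, we prove the following in Appendix A.2.

**Proposition 3.** *For every integer $R\ge1$ there is a graph with average degree at least $R$ that contains no $R$-short subdivision of an 8-regular graph.*

Choose one such graph for each $R$, and take all their subgraphs. This family does not have bounded expansion. For fixed $r$, Theorem 2 gives $\operatorname{reg}_r<8/c_0$ in all the graphs with $R\ge r$, and only finitely many others remain. So the family has bounded regular expansion.

## 4 Negative results for linear localization

Two examples show what form a positive result can take.

**Order $d$ is necessary.** A subgraph-closed family with unbounded degrees contains every star. If $\varepsilon<\alpha^2/(1+\alpha)$, every seed of a star with $d$ leaves has
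$$N_s(\varepsilon)\ge\bigl(1-\varepsilon(1+\alpha)/\alpha^2\bigr)(d+1)$$
(Gleich et al., 2015, Section 4).

**Exceptional seeds are necessary.** Let $s$ be the root of a complete $(d-1)$-ary tree of height $j$, with $d\ge3$. The leaves share a mass of at least $(1-\alpha)(\alpha/2)^j$ equally. If $\varepsilon$ is at most half of this, then $N_s(\varepsilon)\ge(d-1)^j/2$.

**Summary of negative results.** For $C\ge1/(1-\alpha)$, define
$$d_s(C)=\max\{\deg(z):\mathbf x_s(z)\ge1/C\}.$$
The maximum ranges over at most $C$ nodes, and these include $s$. The table pairs each of our upper bounds with the lower bound that holds when its hypothesis fails. The lower bounds are for small $\varepsilon$.

| Property of a subgraph-closed family | With it, most seeds need at most | Without it, some graphs have every seed needing |
|---|---|---|
| bounded expansion | $C\,d_s(C)$ for some $C$ | more than $C\,d_s(C)$, for any given $C$ |
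| bounded regular expansion | $O(d)$ | $d^{\Omega(\log(1/\varepsilon))}$ |
| nowhere dense | $d\,n^{o(1)}$ | $\Omega(d\,n^{1/3})$ |

The precise lower bounds follow. Their proofs are in Appendix A.1.

**Proposition 4.** *Fix $\alpha\in(0,1)$ and a subgraph-closed family $\mathcal C$.*

*(a) Suppose $\mathcal C$ does not have bounded regular expansion. Then there are $c,\varepsilon_0>0$ such that, for each $\varepsilon\le\varepsilon_0$, the family contains graphs with arbitrarily large $d$ in which every seed has $N_s(\varepsilon)\ge d^{\,c\log(1/\varepsilon)}$.*

*(b) Suppose $\mathcal C$ does not have bounded expansion. Then there is $\varepsilon>0$ such that, for each $C\ge1/(1-\alpha)$, the family contains a graph in which every seed has $N_s(\varepsilon)>C\,d_s(C)$.*

*(c) Suppose $\mathcal C$ is not nowhere dense. Then there are $c,\varepsilon>0$ and arbitrarily large graphs in $\mathcal C$ in which every seed has $N_s(\varepsilon)\ge c\,d\,n^{1/3}$.*

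**Conclusion from negative results.** A surfer on a subdivided regular graph of large girth multiplies its number of possible locations at every branch node. We show next that, within subgraph-closed families, this is the only obstruction to linear localization.

## 5 Localization for most seeds

Say that a column-stochastic matrix $P$ *moves along* $G$ if $P_{v,u}>0$ only when $u=v$ or $uv\in E$. This includes weighted walks, and walks on directed graphs whose underlying graph is $G$. Let $\mathbf y=\frac1n\sum_s\mathbf x_s$ be the ordinary PageRank vector of $P$.

For the standard walk, the degree vector $\mathbf d$ satisfies $P\mathbf d=\mathbf d\ge\mathbf 1$. This gives the known entrywise bounds (see Henning et al., 2024)
$$P^i\mathbf 1\le\mathbf d\quad(i\ge0),\qquad n\mathbf y\le\mathbf d. \tag{1}$$

Given $\alpha,\varepsilon\in(0,1)$, we use throughout this section
$$t=\left\lceil\frac{\log(2/\varepsilon^2)}{\log(1/\alpha)}\right\rceil,\qquad\text{so that}\qquad \frac{\alpha\varepsilon^2}{2}\le\alpha^t\le\frac{\varepsilon^2}{2}.$$

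**Theorem 5.** *There is an absolute constant $C_0$ for which the following holds. Let $P$ move along $G$, let $k=\max\{1,\operatorname{reg}_t(G)\}$, and put $K=(2kt/\varepsilon)^{C_0t}$. Then all but at most $\varepsilon n$ seeds satisfy*
$$N_s(\varepsilon)\le\frac{K}{\alpha(1-\alpha)}\,n\|\mathbf y\|_\infty .$$
*If $P$ is the standard walk, all but at most $\varepsilon n$ seeds satisfy $N_s(\varepsilon)\le Kd$.*

**Theorem 6 (Dichotomy).** *Fix $\alpha\in(0,1)$. For the standard walk on a subgraph-closed family $\mathcal C$, the following are equivalent.*

1. *The family has bounded regular expansion.*
2. *For each $\varepsilon$ there is $C$ such that, in every graph of $\mathcal C$, all but at most $\varepsilon n$ seeds have $N_s(\varepsilon)\le Cd$.*
3. *There is an exponent $q$, independent of $\varepsilon$, such that statement 2 holds with $Cd^q$ in place of $Cd$.*

Theorem 5 shows that 1 implies 2, and clearly 2 implies 3. If 1 fails, then Proposition 4(a) with $c\log(1/\varepsilon)>q$ shows that 3 fails.

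**A sharper bound under bounded expansion.** Given a linear order on $V$, let $W(v)$ be the set of nodes $z$ for which some $v$–$z$ path with at most $t$ edges has $z$ as its least node. The *weak coloring number* $\operatorname{wcol}_t(G)$ is the minimum of $\max_v|W(v)|$ over all orders.

**Theorem 7.** *Let $P$ move along $G$ and let $\kappa=\operatorname{wcol}_t(G)$. All but at most $\varepsilon n$ seeds satisfy*
$$N_s(\varepsilon)\le\frac{4\kappa^2}{(1-\alpha)\varepsilon^2}\cdot\max\Bigl\{n\,\mathbf y(z):\ \mathbf x_s(z)\ge\frac{(1-\alpha)\varepsilon^2}{4\kappa}\Bigr\}.$$

For each $t$, the number $\operatorname{wcol}_t$ is bounded on a family of bounded expansion (Zhu, 2009). On a nowhere dense family it is $O(n^\eta)$ for every $\eta>0$ (Nešetřil and Ossona de Mendez, 2012). Combining these facts with (1), Theorem 7, and Proposition 4(b,c) gives two more characterizations.

**Corollary 8.** *Fix $\alpha\in(0,1)$, and consider the standard walk on a subgraph-closed family $\mathcal C$.*

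*(a) The family has bounded expansion if and only if for each $\varepsilon$ there is $C$ such that, in every graph of $\mathcal C$, all but at most $\varepsilon n$ seeds have $N_s(\varepsilon)\le C\,d_s(C)$.*

*(b) The family is nowhere dense if and only if for each $\varepsilon$ and each $\eta>0$ there is $C$ such that, in every graph of $\mathcal C$, all but at most $\varepsilon n$ seeds have $N_s(\varepsilon)\le C\,d\,n^\eta$.*

The rest of this section proves Theorems 5 and 7.

### 5.1 Deriving the bound

Let $X_0,\dots,X_t$ be a Markov chain on $V$ whose consecutive states are equal or adjacent. Write
$$p_a(u)=\Pr[X_a=u],\qquad p_{ab}(u,v)=\Pr[X_a=u,\,X_b=v],\qquad M=\max_{a,u}p_a(u),$$
and define
$$Q_{ab}(u,v)=\frac{p_{ab}(u,v)}{p_a(u)\,p_b(v)} .$$
The logarithm of $Q_{ab}(X_a,X_b)$ is the pointwise mutual information between two positions of the chain. If the chain passes through a bottleneck of $1/M$ equally likely nodes, the data-processing inequality limits the mutual information to $\log(1/M)$. The next lemma says that not much more than this can be lost.

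**Lemma 9.** *There is an absolute constant $C_1$ for which the following holds. Let $0<\delta<1$, let $k=\max\{1,\operatorname{reg}_t(G)\}$, and put $L=C_1kt^{10}\delta^{-4}$. With probability at least $1-\delta$,*
$$Q_{ab}(X_a,X_b)\ge\frac{1}{L^{2(b-a)-1}M}\qquad\text{for all }0\le a<b\le t. \tag{2}$$

We prove the lemma in Section 5.2.

*Proof of Theorem 5.* Run the chain with transition matrix $P$ from a uniformly random node $X_0$. Apply Lemma 9 with $\delta=\varepsilon^2/4$. Put $\theta=\delta/(L^{2t}nM)$ and
$$S_s=\{s\}\cup\{v:(P^b)_{v,s}\ge\theta\text{ for some }1\le b\le t\}.$$
The columns of $P^b$ sum to 1, so $|S_s|\le1+t/\theta$.

Fix $1\le b\le t$. We have
$$(P^b)_{X_b,X_0}=Q_{0b}(X_0,X_b)\,p_b(X_b).$$
The first factor is at least $1/(L^{2t}M)$ with probability at least $1-\delta$. The second is at least $\delta/n$ with probability at least $1-\delta$, because there are only $n$ nodes. Hence $\Pr[X_b\notin S_{X_0}]\le2\delta$. Averaging over the surfer's stopping time gives
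$$\frac1n\sum_s\mathbf x_s(V\setminus S_s)\le2\delta+\alpha^{t+1}\le\varepsilon^2 .$$
By Markov's inequality, all but at most $\varepsilon n$ seeds have $\mathbf x_s(V\setminus S_s)\le\varepsilon$. For these seeds,
$$N_s(\varepsilon)\le1+4t\varepsilon^{-2}L^{2t}\,nM .$$

It remains to bound $nM$, which is at least 1. For the standard walk, (1) gives $nM\le d$. In general $\mathbf y\ge(1-\alpha)\alpha^ip_i$ for each $i$, so
$$nM\le\frac{2n\|\mathbf y\|_\infty}{\alpha(1-\alpha)\varepsilon^2}.$$
Both claims follow when $C_0$ is large enough. ∎

**The Gauss–Southwell iteration.** The algorithm analyzed by Gleich et al. finds an approximation of this size. Start with $\hat{\mathbf x}=0$ and residual $\mathbf r=(1-\alpha)\mathbf e_s$. Each step picks the largest entry $r_j$, adds $r_j\mathbf e_j$ to $\hat{\mathbf x}$, and replaces $\mathbf r$ by $\mathbf r-r_j\mathbf e_j+\alpha r_jP\mathbf e_j$.

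Throughout, $\mathbf r\ge0$ and $\mathbf x_s-\hat{\mathbf x}=(I-\alpha P)^{-1}\mathbf r$. Thus $\mathbf r\le\mathbf x_s$, and the error equals $\|\mathbf r\|_1/(1-\alpha)$.

Let $S$ be a set of $N=N_s((1-\alpha)\varepsilon/2)$ nodes that attains this accuracy. While the error exceeds $\varepsilon$, at least half of the residual lies in $S$, so $r_j\ge\|\mathbf r\|_1/(2N)$. Each step then multiplies the error by at most $1-(1-\alpha)/(2N)$. Therefore $\lceil2N\log(1/\varepsilon)/(1-\alpha)\rceil$ steps suffice, and each step adds at most one nonzero. For the standard walk on a family of bounded regular expansion, this is $O(d)$ steps for all but $\varepsilon n$ seeds.

### 5.2 Using the excluded subdivisions

We now prove Lemma 9. We show that a trajectory violating (2) has a segment of a special kind. We then show that if such segments are common, a random sample of them contains a subdivision of a nearly regular graph of large degree.

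Fix $a<b$. Let $\omega=(\omega_a,\dots,\omega_b)$ be a value taken by $(X_a,\dots,X_b)$ with probability $\nu(\omega)>0$, and write $u=\omega_a$ and $v=\omega_b$. Call $\omega$ *bad* if all of the following hold.

- **(B1)** $Q_{ab}(u,v)<1/(LM)$.
- **(B2)** $p_j(\omega_j)<M/L$ for all $a<j<b$.
- **(B3)** $p_{aj}(u,\omega_j)<p_a(u)/L$ and $p_{jb}(\omega_j,v)<p_b(v)/L$ for all $a<j<b$.

In words, the ends share little information, no inner node is a bottleneck, and neither end predicts an inner node.

**A trajectory with no bad segment satisfies (2).** Abbreviate $Q_{ab}=Q_{ab}(X_a,X_b)$. For $a<j<b$, the Markov property gives
$$p_{ab}(X_a,X_b)\ge \frac{p_{aj}(X_a,X_j)\,p_{jb}(X_j,X_b)}{p_j(X_j)},$$
which is the same as
$$Q_{ab}\ge Q_{aj}\,Q_{jb}\,p_j(X_j). \tag{3}$$
We use induction on $b-a$. The segment from $a$ to $b$ is not bad, so one of the conditions fails.

- If (B1) fails, then (2) is immediate. This covers the case $b-a=1$.
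- If (B2) fails at $j$, then (3) and the induction hypothesis give
$$Q_{ab}\ge L^{-(2(b-a)-2)}M^{-2}\cdot M/L,$$
which is (2).
- If the first inequality in (B3) fails at $j$, then $Q_{aj}\,p_j(X_j)\ge1/L$. So $Q_{ab}\ge Q_{jb}/L$ by (3), and (2) follows by induction. The second inequality is symmetric.

There are at most $t^2$ pairs $a<b$. It therefore suffices to show, for each pair, that the probability $\beta$ of a bad segment is at most $\delta/t^2$. Suppose instead that $\beta>\delta/t^2$. Put $\lambda=L/(16t^2)$. Taking $C_1\ge16$ ensures that $\lambda\ge1$ and $L\ge12t/\beta$.

**Sampling bad segments.** By (B1), the bad segments with $u=v$ have total probability at most
$$\sum_u\frac{p_a(u)p_b(u)}{LM}\le\frac1L .$$
Let $\Omega$ be the set of bad segments with $u\ne v$, so that $\nu(\Omega)\ge\beta-1/L$. Make all of the following choices independently.

- Put each node $u$ in a set $A$ with probability $p_a(u)/M$.
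- Put each node $v$ in a set $B$ with probability $p_b(v)/M$.
- Mark each $\omega\in\Omega$, with ends $(u,v)$, with probability $\lambda M\nu(\omega)/(p_a(u)p_b(v))$.

The last quantity is at most $\lambda MQ_{ab}(u,v)<\lambda/L\le1$. Call $\omega$ *selected* if it is marked, $u\in A$, and $v\in B$. This happens with probability $\lambda\nu(\omega)/M$. Also $\mathbb E(|A|+|B|)=2/M$.

Condition on a segment $\omega$ with ends $(u,v)$ being selected. Another segment $\omega'\in\Omega$, with ends $(u',v')$, is then selected with probability
$$\lambda\nu(\omega')\cdot\begin{cases}1/M & u'\ne u,\ v'\ne v,\\ 1/p_a(u) & u'=u,\ v'\ne v,\\ 1/p_b(v) & u'\ne u,\ v'=v,\\ M/(p_a(u)p_b(v)) & u'=u,\ v'=v.\end{cases} \tag{4}$$

**Removing conflicts.** Let $\operatorname{int}(\omega)$ be the set of nodes on $\omega$ other than $u$ and $v$. We discard a selected segment $\omega$ in any of four cases. For the first three, we bound the probability conditional on $\omega$ being selected.

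1. *Another selected segment has the same ordered pair of ends.* By (4) and (B1), this has probability at most $\lambda/L$.

2. *A selected segment $\omega'$ with a different ordered pair of ends has $\operatorname{int}(\omega')\cap\operatorname{int}(\omega)\ne\emptyset$.* Fix $w\in\operatorname{int}(\omega)$ and $a<j<b$, and consider the segments $\omega'\in\Omega$ with $\omega'_j=w$. These segments are themselves bad. So their total probability is at most $M/L$ by (B2). By (B3), those starting at $u$ have total probability at most $p_a(u)/L$, and those ending at $v$ have total probability at most $p_b(v)/L$. Each of the first three lines of (4) thus contributes at most $\lambda/L$. Summing over $w$ and $j$ bounds the probability of this case by $3t^2\lambda/L$.

3. *More than $16\lambda$ other selected segments start at $u$, or more than $16\lambda$ end at $v$.* By (4), each count has expectation at most $\lambda+\lambda/L\le2\lambda$. By Markov's inequality, this case has probability at most $1/4$.

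4. *The set $\operatorname{int}(\omega)$ meets $A\cup B$.* For $w\in\operatorname{int}(\omega)$, membership in $A$ or $B$ is independent of the selection of $\omega$. By (B2), the expected total number of segments discarded in this case is at most
$$\frac\lambda M\sum_{a<j<b}\ \sum_{w}\frac ML\cdot\frac{p_a(w)+p_b(w)}M\le\frac\lambda M\cdot\frac{2t}L .$$

The first three cases together have conditional probability at most $4t^2\lambda/L+1/4=1/2$. So the number $m$ of surviving segments satisfies
$$\mathbb E\,m\ge\frac\lambda M\left(\frac{\beta-1/L}2-\frac{2t}L\right)\ge\frac{\lambda\beta}{4M}.$$
Since $\mathbb E(|A|+|B|)=2/M$, some outcome has
$$m>\frac{\lambda\beta}{10}\,(|A|+|B|).$$
Fix such an outcome.

**Extracting a regular graph.** Define a simple graph $H$ on $A\cup B$ by joining the two ends of each survivor. By case 1, each edge comes from at most two survivors, one in each direction. So $H$ has average degree greater than $\lambda\beta/10$. By case 3, its maximum degree is at most $2(16\lambda+1)\le34\lambda$.

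For each edge of $H$ choose one survivor. It contains a path of $G$ with the same ends and at most $t$ edges. By cases 1, 2, and 4, the interiors of these paths are pairwise disjoint and avoid $A\cup B$. Thus $G$ contains a $t$-short subdivision of $H$.

Apply Theorem 2 with $\rho=340/\beta$. It gives a $q$-regular subgraph of $H$ for every positive integer $q$ up to
$$\frac{c_0\,\beta^4\lambda}{10\cdot340^3}\ \ge\ \frac{c_0\,C_1}{160\cdot340^3}\,k .$$
For a large enough absolute constant $C_1$ we may take $q=k+1$. This contradicts $\operatorname{reg}_t(G)\le k$ and proves Lemma 9. ∎

### 5.3 The bounded expansion case

*Proof of Theorem 7.* Fix an order that attains $\kappa$. Start the surfer at a uniformly random node $X_0$, let $T$ be its stopping time, and let $Z$ be the least of $X_0,\dots,X_T$. If $T\le t$, then $Z\in W(X_0)\cap W(X_T)$.

On its first visit to a node, the surfer stops there with probability $1-\alpha$. Hence
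$$\Pr[Z=z\mid X_0=s]\le\frac{\mathbf x_s(z)}{1-\alpha},\qquad\Pr[Z=z]\le\frac{\mathbf y(z)}{1-\alpha}. \tag{5}$$
Put $\theta=(1-\alpha)\varepsilon^2/(4\kappa)$, and define
$$Y(z)=\Bigl\{v:\Pr[Z=z,\,X_T=v]\ge\frac{\varepsilon^2}{4\kappa n}\Bigr\},\qquad S_s=\bigcup_{z\in W(s),\ \mathbf x_s(z)\ge\theta}Y(z).$$
By (5), $|Y(z)|\le4\kappa n\,\mathbf y(z)/((1-\alpha)\varepsilon^2)$. The union has at most $\kappa$ terms, so $|S_s|$ obeys the stated bound.

If $X_T\notin S_{X_0}$, then one of three events occurs.

- $T>t$. This has probability at most $\varepsilon^2/2$.
- $T\le t$ and $\mathbf x_{X_0}(Z)<\theta$. Since $Z\in W(X_0)$, (5) bounds this probability by $\kappa\theta/(1-\alpha)=\varepsilon^2/4$.
- $T\le t$ and $X_T\notin Y(Z)$. There are at most $\kappa n$ pairs $(z,v)$ with $z\in W(v)$, so this has probability at most $\varepsilon^2/4$.

Thus $\frac1n\sum_s\mathbf x_s(V\setminus S_s)\le\varepsilon^2$, and Markov's inequality completes the proof. ∎

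## 6 Discussion and future work

For subgraph-closed families and most seeds, there is no regime between the bound for a star and the trivial bound. Theorem 5 also gives information about a single graph. If more than $\varepsilon n$ seeds need far more than $d$ entries, then the graph contains a short subdivision of a regular graph of large degree. The converse fails for individual graphs, because the surfer may rarely use that subdivision. This is why the dichotomy assumes closure under subgraphs.

The results are asymptotic, and the constant $K$ in Theorem 5 is far too large to predict localization in real data. For fixed $\alpha$ and bounded $k$, it grows faster than any power of $1/\varepsilon$, and we do not know whether this is necessary. It would also be useful to find a version of Theorem 5 that measures how much of the surfer's traffic the regular subdivisions carry. Such a version could apply to networks with small dense cores.

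## A Appendix

### A.1 Proofs of the negative results

In a subdivision, the *ends* of a node $s$ are $s$ itself if it is a branch node, and otherwise the two branch nodes of its path. Put
$$\varepsilon_{j,r}=\tfrac12(1-\alpha)(\alpha/2)^{(j+1)r}.$$

**Lemma 10.** *Let $G$ be an $r$-short subdivision of a graph $H$ with minimum degree at least $k\ge2$ and girth greater than $2j$, where $j\ge1$. Let $u$ be an end of a seed $s$. If $\varepsilon\le\varepsilon_{j,r}$, then*
$$N_s(\varepsilon)\ge\varepsilon\deg(u)\,k^{j-1}.$$

*Proof.* Consider the trajectories that go straight from $s$ to $u$, then follow a subdivided path of $j$ edges of $H$ starting at $u$, and then stop. Each takes at most $(j+1)r$ steps. Before each of these steps, at least half of the current node's neighbors continue such a trajectory. So the trajectories have total probability at least $2\varepsilon_{j,r}\ge2\varepsilon$.

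Each single trajectory has probability at most $1/(\deg(u)k^{j-1})$. By the girth assumption, no two stop at the same node. Hence every set $S$ satisfies
$$\mathbf x_s(V\setminus S)\ge2\varepsilon-\frac{|S|}{\deg(u)\,k^{j-1}},$$
which proves the lemma. ∎

*Proof of Proposition 4(a).* There is an $r$ such that $\mathcal C$ contains $r$-short subdivisions of $k$-regular graphs $H$ for arbitrarily large $k$. Let $j$ be the largest integer with $\varepsilon\le\varepsilon_{j,r}$. For small $\varepsilon$ we have $j-1\ge c\log(1/\varepsilon)$, where $c>0$ depends only on $r$ and $\alpha$.

Put $g=2j$ and $D=k^{1/g}$, and keep each edge of $H$ independently with probability $D/k$. Then delete every kept edge that has an endpoint with more than $8D$ other kept edges, or that lies on a kept cycle of length at most $g$.

Given that an edge is kept, the first event has probability at most $1/4$ by Markov's inequality. The second has probability at most
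$$\sum_{\ell=3}^{g}k^{\ell-2}(D/k)^{\ell-1}\le g/D,$$
which is at most $1/4$ for large $k$. So in some outcome at least $|V(H)|D/4$ edges remain. Repeatedly removing nodes of degree less than $D/4$ leaves a nonempty graph $H'$ with girth greater than $2j$ and all degrees in $[D/4,\,9D]$.

The corresponding subdivision of $H'$ belongs to $\mathcal C$. Its maximum degree $d$ tends to infinity with $k$, and $H'$ has minimum degree at least $d/36$. By Lemma 10, every seed has $N_s(\varepsilon)\ge\varepsilon(d/36)^j$. This is at least $d^{j-1}$ for large $d$. ∎

*Proof of Proposition 4(b).* There is an $r$ such that $\mathcal C$ contains $r$-short subdivisions of graphs with arbitrarily large average degree. Kühn and Osthus (2004) proved that, for every $k$, each graph of sufficiently large average degree has a subgraph with girth at least 6 and average degree at least $k$. So for every $k$, the family contains an $r$-short subdivision of a graph with girth at least 6 and minimum degree at least $k$.

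Take $\varepsilon=\varepsilon_{2,r}$ and $k>\max\{C/(1-\alpha),\,C/\varepsilon\}$. Let $s$ be any seed, and let $u$ be an end of $s$ of largest degree.

Let $z$ be a branch node that is not an end of $s$. To reach $z$, the surfer must at some step leave another branch node along the unique subdivided edge from that node to $z$. Each step does so with probability at most $1/k$, and the expected number of steps is $\alpha/(1-\alpha)$. So $\mathbf x_s(z)<1/C$.

All non-branch nodes have degree 2, so $d_s(C)\le\deg(u)$. Lemma 10 now gives $N_s(\varepsilon)\ge\varepsilon k\deg(u)>C\,d_s(C)$. ∎

*Proof of Proposition 4(c).* For some $r$, the family contains an $r$-short subdivision of every graph. Take the incidence graph of a projective plane of order $k-1$. It is $k$-regular, has girth 6, and has at most $2k^2$ nodes. Its subdivision has $d=k$ and $n\le rk^3$. With $\varepsilon=\varepsilon_{2,r}$, Lemma 10 gives $N_s(\varepsilon)\ge\varepsilon k^2\ge\varepsilon d\,(n/r)^{1/3}$ for every seed. ∎

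### A.2 Constructing graphs of large average degree without short regular subdivisions

We prove Proposition 3. Put $\gamma=1/(2R)$, $D_0=1$, and $D_1=2$. For $j\ge1$, choose $\eta_j\in(0,1)$ and then an integer $D_{j+1}$ such that
$$70D_j^2\eta_j^\gamma\le2^{-j-2},\qquad D_{j+1}\ge\max\{2D_j,\ 32R/\eta_j\}.$$

**The construction.** Let $F_0$ be the edgeless graph on a set $U$ of $m$ nodes. At stage $j$ we choose a set $U_j\subseteq U$, possibly empty, whose nodes have pairwise distance greater than $2R$ in $F_{j-1}$. We add a set $B_j$ of $m/D_j$ new nodes, each with $2D_j$ slots. One after another, the nodes of $U_j$ take a uniformly random free slot and are joined to its owner. The result is $F_j$. It has maximum degree at most $2D_j$ and at most $2m$ nodes.

**Scheduling the stages.** Call a set *$\sigma$-separated* if its pairwise distances in the current graph are at least $\sigma$. We claim that, after stage $j$, any $\sigma$-separated subset of $U$ can be partitioned among a block of subsequent stages whose length depends only on $\sigma$, $j$, and $R$.

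We use downward induction on $\sigma$. If $\sigma>2R$, one stage suffices. Otherwise, greedy coloring splits the set into $(2D_j)^{2R+1}$ possibly empty classes, each $(2R+1)$-separated in $F_j$. We handle these classes in turn.

When the turn of a class comes, consider a path between two of its nodes. If the path lies in $F_j$, its length exceeds $2R\ge\sigma$. If not, it first runs within $F_j$ to a node of an earlier class, which takes at least $\sigma$ edges, and then uses a new edge. So the class is $(\sigma+1)$-separated, and the induction hypothesis applies to it. This proves the claim.

Apply the claim $R$ times to the whole of $U$, with $\sigma=1$. The total number $J$ of stages does not depend on $m$ or on the random choices, so we may take $m$ divisible by $D_1,\dots,D_J$. The graph $F_J$ has $Rm$ edges, so its average degree is at least $R$.

**Small subgraphs are sparse.** At least $m$ slots are free whenever a node makes its choice. Given the past, any specified edge of $F_j$ is therefore created with probability at most $2D_j/m$.

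Let $1\le v\le\eta_jm$ and $f=\lceil(1+\gamma)v\rceil$. The probability that some $v$ nodes of $F_j$ span at least $f$ edges is at most
$$\binom{2m}{v}\binom{v^2}{f}\Bigl(\frac{2D_j}m\Bigr)^f\le\Bigl(\frac{2em}v\Bigr)^v\Bigl(\frac{2eD_jv}m\Bigr)^{(1+\gamma)v}\le\bigl(70D_j^2\eta_j^\gamma\bigr)^v\le2^{-(j+2)v}.$$
The sum over all $v\ge1$ and $j\ge1$ is at most $1/2$. So we can fix an outcome with the following property:

$(\ast)$ For each $1\le j\le J$, every subgraph of $F_j$ with $1\le v\le\eta_jm$ nodes has fewer than $(1+\gamma)v$ edges.

**There is no short 8-regular subdivision.** Suppose $F_J$ contains an $R$-short subdivision of an 8-regular graph with $\ell$ nodes. It consists of $4\ell$ paths. Let $j\ge0$ be least with $|B_{j+1}\cup\dots\cup B_J|\le\ell/8$.

Each node lies on at most 8 paths, so at least $3\ell$ paths avoid $B_{j+1}\cup\dots\cup B_J$ and lie in $F_j$. In particular $j\ge1$. The minimality of $j$ then gives
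$$\ell/8<\sum_{i\ge j}m/D_i\le2m/D_j. \tag{6}$$

We claim that at most $\ell$ of these paths meet $B_j$. Each node of $U_j$ has exactly one neighbor in $B_j$, and distinct nodes of $U_j$ are more than $2R$ apart in $F_{j-1}$. So no path contains two nodes of $B_j$. Charge each path that meets $B_j$ to one of its ends $z\notin B_j$. Starting from $z$, the path reaches a node of $U_j$ within $F_{j-1}$ in fewer than $R$ steps, and then enters $B_j$.

Two paths charged to the same $z$ must enter $B_j$ from the same node of $U_j$, by the separation of $U_j$. They would then share that node's neighbor in $B_j$. But two paths with the common end $z$ share no other node. So each branch node is charged at most once, which proves the claim.

At least $2\ell$ paths therefore lie in $F_{j-1}$, and so $j\ge2$. Take exactly $2\ell$ of them. Their union has $v\le2R\ell$ nodes and at least $v+\ell\ge(1+\gamma)v$ edges. By (6),
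$$v<32Rm/D_j\le\eta_{j-1}m .$$
This contradicts $(\ast)$ for $F_{j-1}$. ∎
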